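# A Short Proof of the Identifiability Threshold for Sparse Linear Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A differential equation learned from data can be read as the governing law only if the data rule out every other equation. For linear systems observed along one trajectory, Casolo, Becker and Kilbertus showed that sparsity can prevent this. When each entry of an $n\times n$ random system vanishes independently with probability $p$, unidentifiability sets in sharply at $p=1-\ln(n)/n$. Their proof invokes the Erdős–Rényi theorem on perfect matchings, whose textbook proof combines Hall's theorem with an enumeration of minimal obstructions. We give a self-contained proof that uses neither matchings nor this enumeration. With high probability, all small linear dependencies involving a given row lie in one small coordinate subspace determined by the other rows. One test per row therefore excludes them all. The argument also bounds the probability of unidentifiability by $20np^n+0.9^n$ whenever $p^n\le 10^{-3}$.

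## 1 Introduction and related work

Many scientific models are differential equations fitted to observed time series. A good fit shows that an equation could have produced the observations. *Identifiability* asks whether it is the only equation that could have. For linear ordinary differential equations (ODE) $\dot x=Ax$, Stanhope et al. (2014) characterized identifiability from one trajectory, and Qiu et al. (2022) showed that it holds almost surely for dense random systems. Casolo et al. (2025) found that sparse random systems behave differently. They are unidentifiable with positive probability, and this probability has a sharp threshold in the sparsity level. That threshold is their main result and the subject of this work.

Existing arguments pass through graph theory. The generic rank of a zero pattern is the size of a largest matching in its bipartite graph (Edmonds, 1967), and the threshold for perfect matchings is due to Erdős & Rényi (1964). The simplest proof of the latter that we know applies Hall's theorem, derives the structure of a minimal violating set, and sums over all such sets (Frieze & Karoński, 2015, Ch. 6). Recent work on related questions takes the same route. Shimura (2026) combines matchings with discriminants to study repeated eigenvalues of sparse matrices, and Zhang et al. (2026) use minimal Hall violators to study diagonalizability. Dependencies among rows are also central for matrices with discrete entries (Costello & Vu, 2010; DeMichele et al., 2021), where cancellations make the problem much harder.

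**Contributions.** We reprove the three system-level results of Casolo et al. (2025): the reduction to rank, the lower bound, and the sharp threshold. We keep their numbering as Lemmas 1–3, and we assume only basic linear algebra and probability. The step we believe to be new is Step 2 of Appendix A.3, which replaces the enumeration of small obstructions by one event per row.

The other ingredients have precedents. Lemma 4 is a random form of a classical fact about matrices with indeterminate entries (see Edmonds, 1967). Testing one row against a space determined by the others goes back to Komlós (1967). The union bound over $4^n$ blocks is standard (see, e.g., Glebov et al., 2018), as is exchanging a large obstruction among rows for a small one among columns. Combining a gap in sizes with subadditivity is familiar from proof complexity (Ben-Sasson & Wigderson, 2001).

## 2 Background and problem setting

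For $A\in\mathbb R^{n\times n}$, $x_0\in\mathbb R^n$ and $T>0$, we observe the solution $x:[0,T]\to\mathbb R^n$ of

$$\dot x(t)=Ax(t),\qquad x(0)=x_0 .$$

**Discussion of assumptions.** As in Casolo et al. (2025), the whole state is observed in continuous time without noise, and every real matrix is an admissible competitor to $A$.

**Main goal.** We want to know at which sparsity levels one trajectory is likely to determine $A$.

**Definition 1 (identifiability).** The system $A$ is *identifiable from* $x_0$ if no real matrix $A'\ne A$ satisfies $\dot x=A'x$ on $[0,T]$. It is *globally unidentifiable* if it is identifiable from no $x_0$. We write $\mathcal U$ for the set of globally unidentifiable systems.

We need only the following part of the known characterization.

**Theorem 1 (cf. Stanhope et al., 2014).** *Let $A\in\mathbb R^{n\times n}$.*

*(a) If $\operatorname{rank}A\le n-2$, then $A\in\mathcal U$.*

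*(b) If $\operatorname{rank}A\ge n-1$ and all nonzero complex eigenvalues of $A$ are simple, then $A$ is identifiable from every $x_0$ outside a finite union of proper subspaces. In particular, $A\notin\mathcal U$.*

Appendix A.1 contains a proof, which follows the eigenvector test of Hautus (1969).

## 3 System-level unidentifiability

**Definition 2 (sparse-continuous ensemble; Casolo et al., 2025).** A random $n\times n$ matrix $A$ is *sparse-continuous* with sparsity level $p\in[0,1]$ if $A_{ij}=B_{ij}X_{ij}$, where $B_{ij}\sim\mathrm{Ber}(1-p)$, each $X_{ij}$ has a Lebesgue density, and all these variables are independent.

We use three properties of this model: the entries are independent, each vanishes with probability $p$, and none has an atom away from zero. The transpose $A^\top$ has them too.

**Lemma 1.** *Almost surely, all nonzero complex eigenvalues of a sparse-continuous matrix $A$ are simple. Consequently, almost surely, $A\in\mathcal U$ if and only if $\operatorname{rank}A\le n-2$.*

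*Proof.* Call a matrix $M$ *good* if $f(z)=\det(I-zM)$ has no multiple complex root. The roots of $f$ are the reciprocals of the nonzero eigenvalues of $M$, with the same multiplicities. So we must show that $A$ is almost surely good.

Let $M$ be good, and add $t$ to one fixed entry. We claim that the result is good for all but finitely many $t$. The polynomial $f$ becomes $f+tg$, where $g$ does not depend on $t$ and $g(0)=0$. We may assume $g\not\equiv0$. Since $f(0)=1$, the quotient $g/f$ is not constant, so $fg'-f'g$ has finitely many roots. Every multiple root of $f+tg$ is one of them. Each of them is a multiple root for at most one $t$, since two values of $t$ would make it a multiple root of $f$. This proves the claim.

Now start from the zero matrix, which is good, and insert the entries of $A$ one at a time. Given a good current matrix, the next entry has to avoid a finite set of nonzero values, which it does almost surely. Hence $A$ is almost surely good. The second assertion follows from Theorem 1. ∎

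Generic simplicity of the nonzero eigenvalues is classical in structural control (Hosoe & Matsumoto, 1979), and polynomial families of the form $f+tg$ are a standard tool for rank-one perturbations (Ran & Wojtylak, 2012). Inserting one entry at a time spares us from showing, for each zero pattern, that a discriminant does not vanish identically.

It remains to study the rank.

**Lemma 2.** *For $n\ge2$, a sparse-continuous matrix $A$ with sparsity level $p$ satisfies*

$$P(A\in\mathcal U)\ \ge\ 1-(1-p^n)^n-np^n(1-p^n)^{n-1}.$$

The proof in Appendix A.2 counts zero columns, exactly as Casolo et al. (2025) do. Their statement also lists the bound $p$ for $n=1$. That clause has to be dropped, because a scalar system equals $\dot x(0)/x_0$ whenever $x_0\neq0$.

We now come to the main result.

**Lemma 3 (sharp threshold).** *Let $A$ be sparse-continuous with sparsity level $p=p(n)$. Put $p_c=1-\ln(n)/n$, and let $\omega(n)\to\infty$.*

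*(a) If $p=p_c+\omega(n)/n$, then $P(A\in\mathcal U)=P(\operatorname{rank}A\le n-2)\to1$.*

*(b) If $p=p_c-\omega(n)/n$, then $P(A\in\mathcal U)=P(\operatorname{rank}A\le n-2)\to0$.*

*Moreover, for all $n$ and $p$ with $p^n\le10^{-3}$,*

$$P(A\text{ is singular})\ \le\ 20\,np^n+0.9^n. \tag{1}$$

The proof is in Appendix A.3, and its idea is as follows. A minimal dependent set of rows spans a coordinate subspace. Rows are very unlikely to span a coordinate subspace of intermediate dimension, since that requires a huge block of zeros. Sums of small coordinate subspaces spanned by rows therefore stay small. So the rows other than the $i$-th determine one largest small subspace of this kind, and row $i$ only has to avoid it.

**Remark on the comparison with the matching proof.** After passing from rank to matchings and applying Hall's theorem, the textbook argument has to estimate a sum of the type

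$$\sum_{k=2}^{\lceil n/2\rceil}\binom nk\binom n{k-1}\left[\binom k2(1-p)^2\right]^{k-1}p^{k(n-k+1)} .$$

The bracket records that every neighbor of a minimal violating set is adjacent to it at least twice. Without this refinement, even the term $k=2$ diverges when $\omega$ grows slowly. Our proof needs none of these steps. Its only count is that a matrix has at most $4^n$ submatrices. Since an invertible matrix has a nonzero term in its determinant expansion, (1) also reproves that random bipartite graphs above the Erdős–Rényi threshold have perfect matchings with high probability.

## 4 Trajectory unidentifiability

Let $x_0$ be independent of $A$ and have a Lebesgue density. A finite union of proper subspaces is a null set, so Theorem 1 and Lemma 1 give

$$P(A\text{ is not identifiable from }x_0)=P(\operatorname{rank}A\le n-2)=P(A\in\mathcal U).$$

Lemmas 2 and 3 therefore also describe identification from one random trajectory.

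## 5 Conclusion

The identifiability threshold for sparse linear ODEs is governed by $np^n$, the expected number of zero columns. When it tends to infinity, two zero columns appear and no trajectory determines the system. When it tends to zero, a crude bound on zero blocks and one test per row and column show that the system is invertible, and hence identifiable, with high probability.

### Reproducibility statement

Lemma 1 is proved in Section 3, and all remaining proofs are in Appendix A. No cited result is used without proof.

## References

E. Ben-Sasson and A. Wigderson. Short proofs are narrow—resolution made simple. *Journal of the ACM*, 48, 2001.

C. Casolo, S. Becker, and N. Kilbertus. Identifiability challenges in sparse linear ordinary differential equations. arXiv:2506.09816, 2025.

K. P. Costello and V. Vu. On the rank of random sparse matrices. *Combinatorics, Probability and Computing*, 19, 2010.

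P. DeMichele, M. Glasgow, and A. Moreira. On the rank, kernel, and core of sparse random graphs. arXiv:2105.11718, 2021.

J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B, 1967.

P. Erdős and A. Rényi. On random matrices. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 8, 1964.

A. Frieze and M. Karoński. *Introduction to Random Graphs*. Cambridge University Press, 2015.

R. Glebov, Z. Luria, and M. Simkin. Perfect matchings in random subgraphs of regular bipartite graphs. arXiv:1805.06944, 2018.

M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. *Indagationes Mathematicae*, 31, 1969.

S. Hosoe and K. Matsumoto. On the irreducibility condition in the structural controllability theorem. *IEEE Transactions on Automatic Control*, 24, 1979.

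J. Komlós. On the determinant of (0,1) matrices. *Studia Scientiarum Mathematicarum Hungarica*, 2, 1967.

X. Qiu, T. Xu, B. Soltanalizadeh, and H. Wu. Identifiability analysis of linear ordinary differential equation systems with a single trajectory. *Applied Mathematics and Computation*, 430, 2022.

A. C. M. Ran and M. Wojtylak. Eigenvalues of rank one perturbations of unstructured matrices. *Linear Algebra and its Applications*, 437, 2012.

M. Shimura. Eigenvalue degeneracy in sparse random matrices. arXiv:2601.11105, 2026.

S. Stanhope, J. E. Rubin, and D. Swigon. Identifiability of linear and linear-in-parameters dynamical systems from a single trajectory. *SIAM Journal on Applied Dynamical Systems*, 13, 2014.

Y. Zhang, Y. Han, Y. Xia, and A. Li. On diagonalizable systems with random structure. arXiv:2601.21710, 2026.

## A Theoretical results

### A.1 Proof of Theorem 1

A matrix $A'$ satisfies $\dot x=A'x$ exactly when $(A'-A)x(t)=0$ for all $t\in[0,T]$. Hence $A$ is identifiable from $x_0$ if and only if the trajectory spans $\mathbb R^n$.

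(a) We have $x(t)=x_0+A\int_0^tx(s)\,ds\in\mathbb Rx_0+\operatorname{im}A$, and this space has dimension at most $n-1$.

(b) Suppose that the trajectory does not span $\mathbb R^n$. Then

$$N=\{w\in\mathbb C^n: w^\top x(t)=0\text{ for all }t\in[0,T]\}$$

is nonzero, and differentiating in $t$ gives $A^\top N\subseteq N$. So $N$ contains an eigenvector $w$ of $A^\top$, and $w^\top x_0=0$. By hypothesis every eigenspace of $A^\top$ is a line, so there are at most $n$ choices of $w$ up to scaling. Each confines $x_0$ to a proper subspace of $\mathbb R^n$. ∎

### A.2 Proof of Lemma 2

The number $Z$ of zero columns has distribution $\mathrm{Bin}(n,p^n)$, and the stated bound equals $P(Z\ge2)$. If $Z\ge2$, then $\operatorname{rank}A\le n-2$, and Theorem 1(a) applies. ∎

### A.3 Proof of Lemma 3

Let $a_1,\dots,a_n$ be the rows of $A$, and put $V_S=\operatorname{span}\{a_i:i\in S\}$ for $S\subseteq[n]$. A *row circuit* is a minimal set $S$ for which $(a_i)_{i\in S}$ is linearly dependent. It satisfies

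$$\dim V_S=|S|-1\qquad\text{and}\qquad V_{S\setminus\{i\}}=V_S\quad\text{for every }i\in S.$$

Column circuits are defined in the same way. A *coordinate subspace* is a space $\mathbb R^J=\operatorname{span}\{e_j:j\in J\}$ with $J\subseteq[n]$. Empty sets span $\{0\}$.

**Lemma 4.** *Almost surely, $V_S$ is a coordinate subspace for every row circuit $S$.*

*Proof.* Fix $I\subseteq[n]$, $i\notin I$ and $j\in[n]$, and condition on all entries except $A_{ij}$. If $e_j\notin V_I$, at most one value of $A_{ij}$ puts $a_i$ in $V_I$. Since $A_{ij}$ has no nonzero atom, the implication

$$a_i\in V_I\ \text{ and }\ A_{ij}\ne0\quad\Longrightarrow\quad e_j\in V_I$$

holds almost surely, and it does so simultaneously for the finitely many triples $(I,i,j)$. For a circuit $S$, apply it with $I=S\setminus\{i\}$ for each $i\in S$. This gives $\mathbb R^J\subseteq V_S$, where $J$ is the union of the supports of the rows in $S$. The reverse inclusion holds by the definition of $J$. ∎

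**Proof of (1).** Fix a real number $\ell$ with $0<\ell\le n/3$. Call a subspace *small* if its dimension is less than $\ell$, and call a circuit small if its span is. We discard the null event on which Lemma 4 fails for $A$ or $A^\top$.

*Step 1: no intermediate dimensions.* Let $G$ be the event that $A$ has no $k\times(n-k)$ zero submatrix with $\ell\le k\le n-\ell$. There are at most $4^n$ submatrices, and those of these shapes have at least $\ell(n-\ell)$ entries. Thus

$$P(G^c)\le4^np^{\ell(n-\ell)}.$$

If rows of $A$ span $\mathbb R^J$, then at least $|J|$ rows vanish on the $n-|J|$ columns outside $J$. So on $G$,

$$\text{every coordinate subspace spanned by rows is small or has dimension}>n-\ell. \tag{2}$$

*Step 2: one test per row.* Let $\mathcal F_i$ be the family of small coordinate subspaces of the form $V_I$ with $i\notin I$. It contains $\{0\}$. Choose $W_i\in\mathcal F_i$ of largest dimension, breaking ties by a fixed order. Then $W_i$ is independent of $a_i$. Given $W_i$, the event $a_i\in W_i$ requires more than $n-\ell$ prescribed entries to vanish, so

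$$P(a_i\in W_i)\le p^{n-\ell}.$$

On $G$, the space $W_i$ contains every $V\in\mathcal F_i$. Indeed, $V+W_i$ is a coordinate subspace spanned by rows other than the $i$-th, and its dimension is less than $2\ell\le n-\ell$. By (2) it is small. It therefore belongs to $\mathcal F_i$, and by maximality it equals $W_i$.

Now let $S$ be a small row circuit and take $i\in S$. By Lemma 4, $V_S=V_{S\setminus\{i\}}$ belongs to $\mathcal F_i$. On $G$ this gives $a_i\in V_S\subseteq W_i$. Hence

$$P(G\text{ holds and }A\text{ has a small row circuit})\le\sum_{i=1}^nP(a_i\in W_i)\le np^{n-\ell}.$$

The event $G$ is unchanged by transposition, so the same bound holds for column circuits.

*Step 3: on $G$, a singular matrix has a small row or column circuit.* A singular $A$ has a row circuit $S$. By Lemma 4, $V_S=\mathbb R^J$ with $|S|=|J|+1$. If $S$ is not small, then (2) shows that $m=n-|J|$ satisfies $1\le m<\ell$. The $m$ columns outside $J$ vanish on the rows in $S$, so they lie in a space of dimension $n-|S|=m-1$. They are therefore dependent and contain a small column circuit.

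Together, the three steps give

$$P(A\text{ is singular})\le2np^{n-\ell}+4^np^{\ell(n-\ell)}. \tag{3}$$

If $p=0$, the right-hand side vanishes. Otherwise choose $\ell$ with $p^\ell=1/10$. The hypothesis $p^n\le10^{-3}$ says exactly that $\ell\le n/3$. The first term of (3) is then $20np^n$, and the second is at most $(4\cdot10^{-2/3})^n\le0.9^n$. This proves (1).

**Proof of (a) and (b).** The two probabilities in each statement are equal by Lemma 1. Put $\mu=np^n$.

In case (a), $1-p=(\ln n-\omega(n))/n$ lies in $[0,\ln(n)/n]$ for large $n$. Therefore $\ln\mu=\omega(n)+O(\ln^2(n)/n)\to\infty$, and Lemma 2 gives

$$P(A\notin\mathcal U)\le(1+\mu)(1-p^n)^{n-1}\le(1+\mu)e^{-\mu/2}\to0.$$

In case (b), $\mu\le ne^{-n(1-p)}=e^{-\omega(n)}\to0$. So (1) applies for large $n$, and

$$P(\operatorname{rank}A\le n-2)\le20e^{-\omega(n)}+0.9^n\to0. \qquad∎$$
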